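# Morse indices of eigenvalue subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate subgradients of the $k$'th largest eigenvalue obey a rank bound, and its Clarke subgradients do not. We show that the ranks in between measure a Morse index. Our main result extends Lewis's subdifferential formula, for any continuous function of the eigenvalues, from minimizers to homological critical points of every index, with a sharp bound on the change of index. It rests on a global fact: after any linear tilt, an eigenvalue function has the same persistent homology as its diagonal restriction, up to explicit shifts of degree. Coefficients lie in any field for Hermitian matrices, and in a field of characteristic two for real symmetric matrices. In every other characteristic the real formula fails.

**Key words.** eigenvalue optimization – approximate subdifferential – Clarke subgradient – Morse index – persistent homology – Schubert variety

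## 1. Introduction

Subgradients serve two purposes. In optimization they locate minimizers, and in critical point theory they locate changes in the topology of sublevel sets. For functions of eigenvalues the first purpose is well understood. This paper concerns the second.

Write $\lambda(X)$ for the vector of eigenvalues, in nonincreasing order, of an $n\times n$ symmetric matrix $X$, and let $f$ be a permutation-invariant function on $\mathbf R^n$. Lewis [14] proved that the approximate subdifferential satisfies
$$\partial(f\circ\lambda)(X)=O^X.\operatorname{Diag}\partial f(\lambda(X)). \tag{1}$$
Here $U.Z=U^*ZU$, and $O^X$ consists of the orthogonal matrices $U$ with $U.\operatorname{Diag}\lambda(X)=X$. He deduced that $\partial\lambda_k(0)$ consists of the positive semidefinite matrices of trace one and rank at most $n-k+1$, while the Clarke subdifferential $\partial^c\lambda_k(0)$ allows every rank.

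What distinguishes the intermediate ranks from one another, and does formula (1) respect the distinction?

Approximate subgradients are limits of gradients of smooth functions $\phi$ at local minimizers of $f-\phi$. Admitting homological saddle points of index at most $j$ gives larger sets,
$$\partial f=\partial_0f\subset\partial_1f\subset\cdots\subset\partial_\infty f,$$
all contained in $\partial^cf$ when $f$ is locally Lipschitz. Take homology modulo two. We show in Theorem 4 that a Clarke subgradient of $\lambda_k$ at zero, of rank $n-k+1+r$ with $r\ge0$, first appears in this chain at $j=r(r+3)/2$.

Our main result (Theorem 2) treats every continuous permutation-invariant $f:\mathbf R^n\to\mathbf R$. If $X$ has $\mu$ pairs of equal eigenvalues, then
$$\partial_j(f\circ\lambda)(X)\ \subset\ O^X.\operatorname{Diag}\partial_jf(\lambda(X))\ \subset\ \partial_{j+\mu}(f\circ\lambda)(X).$$
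In particular (1) holds for $\partial_\infty$. The shift $\mu$ cannot be reduced in general, and with rational coefficients the formula for $\partial_\infty$ is false. For Hermitian matrices any field will do, and the shift is $2\mu$.

Formula (1) has been simplified [9] and carried to other algebraic settings [7, 15], for subdifferentials defined by minimization and convexification. On the topological side, the closest work is that of Berkolaiko and Zelenko [4], who compute the local homology of a single eigenvalue along a generic family of matrices (see also [1]). The degree $r(r+3)/2$ and the relevance of 2-torsion both appear there. Here the function of the eigenvalues is any continuous one, and nothing is assumed generic. Our definition of $\partial_j$ is modelled on Vichery's homological subdifferential [18] and on the truncated microsupport of Kashiwara, Monteiro Fernandes and Schapira [12], though we use no results from either paper.

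The central tool is Theorem 1, which computes the homology of the strict sublevel sets of $f\circ\lambda-\langle Y,\cdot\rangle$. When $Y=0$, its vector case is a form of Davis's formula for reflection groups [8], and its matrix case is related to known calculations for compact group actions [2]. On a single orbit it is classical Morse theory [5, 10]. Subgradients require both at once: the eigenvalues must be free to collide while the tilt $Y$ breaks the symmetry. Smith theory might seem to offer a shortcut, since the diagonal matrices are the fixed points of the sign changes. However, it gives only one inequality between total Betti numbers, and we need the reverse inequality and the degrees too.

We end with an application to arbitrary smooth families of matrices on closed manifolds. It is a rank bound of Barvinok–Pataki type [3, 16], with the Morse index in place of the number of parameters.

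## 2. Subgradients of index $j$

Fix a field $\mathbb K$ of coefficients. For a locally closed subset $T$ of a Euclidean space $E$, put
$$\mathcal H_q(T)=H_c^{\dim E-q}(T),$$
where $H_c$ is sheaf cohomology with compact supports. The *index* $\operatorname{ind}T$ is the least $q$ with $\mathcal H_q(T)\ne0$, or $+\infty$ if there is none. We use four standard facts [6, 13].

- **(T1)** For open sets $A\subset B$, the space $\mathcal H_q(B\setminus A)$ is isomorphic to the singular homology $H_q(B,A)$, naturally in $A$.
- **(T2)** If $C$ is closed in $T$, there is an exact sequence
$$\cdots\to\mathcal H_q(T\setminus C)\to\mathcal H_q(T)\to\mathcal H_q(C)\to\mathcal H_{q-1}(T\setminus C)\to\cdots.$$
- **(T3)** If $T$ lies in a semialgebraic set of codimension $d$, then $\operatorname{ind}T\ge d$. A nonempty $\mathbb K$-orientable manifold of codimension $d$ has index $d$.
- **(T4)** If $T\subset E'\times E$ has index at most $j$, then so does some slice $\{z\in E:(v,z)\in T\}$.

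The last follows from the Leray spectral sequence with compact supports for $T\to E'$, since every sheaf on $E'$ has vanishing $H_c^a$ for $a>\dim E'$.

Let $f:E\to\mathbf R$ be continuous. A *bump* is a smooth nonnegative function with compact support. A *test* is a pair $(\phi,\psi)$ of smooth functions for which $\psi-\phi$ is a bump. Its *support* is that of $\psi-\phi$, its *band* is the set $\{\phi\le f<\psi\}$, and its *index* is that of its band. By (T1), the index is the first degree in which $H_*(\{f<\psi\},\{f<\phi\})$ is nonzero.

**Definition 1.** A vector $y$ belongs to $\partial_jf(x)$ if, for every $\epsilon>0$, there is a test $(\phi,\psi)$ of index at most $j$ whose support lies within $\epsilon$ of $x$, with $\nabla\phi$ and $\nabla\psi$ within $\epsilon$ of $y$ on that support.

The graph of $\partial_jf$ is closed, and is preserved by orthogonal transformations preserving $f$. These sets increase with $j$ and are constant for $j\ge\dim E$. We call the final one $\partial_\infty f(x)$.

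Tests $(\phi_i,\psi_i)$ *shrink to* $(x,\phi)$ if their supports eventually lie in each neighbourhood of $x$, and both sequences converge to the smooth function $\phi$ in $C^2$ on a fixed neighbourhood of $x$. If there are such tests of index at most $j$, we call $\phi$ *$j$-critical* for $f$ at $x$. The bands are then nonempty, so $\phi(x)=f(x)$.

**Lemma 1 (Localization).** *If a test $(\phi,\psi)$ has index at most $j$, then some convex combination of $\phi$ and $\psi$ is $j$-critical at a point in the closure of its band. Hence the graph of $\partial_jf$ is the closure of the set of pairs $(x,\nabla\phi(x))$ with $\phi$ $j$-critical at $x$.*

*Proof.* Put $\chi=\psi-\phi$. Given $i$, write $\chi=\chi_1+\cdots+\chi_m$, using bumps whose supports have diameter less than $1/i$. Pass from $\phi$ to $\psi$ by adding $\chi_1/L,\dots,\chi_m/L$ in turn, $L$ times over. By the exact sequence of a triple, one of these steps is a test of index at most $j$. For large $L$, both its functions are within $1/i$ in $C^2$ of $\phi+t_i\chi$, for some $t_i\in[0,1]$. Its band is a nonempty subset of the original band. Passing to a subsequence proves the first claim, and the second follows. □

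**Lemma 2 (Descent).** *Let $\phi$ be smooth, $G$ an open set, and $V$ a neighbourhood of $x$. Suppose a continuous map $h:[0,\tau]\times(G\cap V)\to G$ satisfies*
$$\|h_t(z)-z\|\le Ct,\qquad (f-\phi)(h_t(z))\le(f-\phi)(z)-\gamma t,$$
*where $\tau,C,\gamma>0$. If tests with bands $T_i$ shrink to $(x,\phi)$, then $\mathcal H_*(T_i)\cong\mathcal H_*(T_i\setminus G)$ for large $i$. In particular, if $G=E$, then $\phi$ is not $j$-critical at $x$ for any $j$.*

*Proof.* After reducing $V$ and $\tau$, the descent inequality holds for $\phi_i$ and $\psi_i$, with constant $\gamma/2$, for large $i$. Take a bump $\kappa\le1$ supported in the interior of $V$ and equal to one near $x$. The homotopy $z\mapsto h_{t\kappa(z)}(z)$, extended by the identity, preserves the sets
$$A=G\cap\{f<\phi_i\},\qquad B=G\cap\{f<\psi_i\}.$$
For large $i$ we have $\kappa=1$ on $T_i$ and $\psi_i-\phi_i<\gamma\tau/2$, so at time $\tau$ it maps $B$ into $A$. Thus $\mathcal H_*(T_i\cap G)=0$, and (T2) applies. □

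**Proposition 1 (Interpolation).** *We have $\partial_0f=\partial f$. If $f$ is locally Lipschitz, then $\partial_\infty f\subset\partial^cf$.*

*Proof.* If a test has index zero, some component of $\{f<\psi\}$ lies in its band and is therefore bounded. The function $f-\psi$ has a minimizer $z$ in that component, and $\nabla\psi(z)$ is a regular subgradient there. Hence $\partial_0f\subset\partial f$.

Conversely, subgradients are limits of proximal subgradients [17, Cor. 8.47]. So suppose a smooth function $\phi$ minorizes $f$ near $x$, with equality at $x$. For any bump $\chi$ with small support and $\chi(x)>0$, the band of $(\phi,\phi+\chi)$ is nonempty and open. It has index zero, so $\nabla\phi(x)\in\partial_0f(x)$.

Finally, if $\nabla\phi(x)\notin\partial^cf(x)$, then $f-\phi$ has negative Clarke derivative at $x$ in some direction $v$. Apply Lemma 2 with $h_t(z)=z+tv$. Lemma 1 and the closedness of the graph of $\partial^cf$ finish the proof. □

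The next result shows what the intermediate sets are for.

**Proposition 2 (Saddle points).** *Let $f:E\to\mathbf R$ be Lipschitz, $M$ a closed manifold, and $A:M\to E$ smooth. Suppose $a<b$ and*
$$H_j(\{f\circ A<b\},\{f\circ A<a\})\ne0.$$
*Then there is a point $u$ with $a\le f(A(u))\le b$, and a vector $y\in\partial_jf(A(u))$ orthogonal to the range of $dA(u)$.*

*Proof.* Let $L$ be a Lipschitz constant. For $\rho>0$ put $\delta=L^2/(2\rho)$ and
$$g(u,z)=f(z)+\tfrac\rho2\|z-A(u)\|^2\ \ge\ f(A(u))-\delta .$$
Fix a relative cycle representing a nonzero class. It has compact support, so for large $\rho$ its image under $u\mapsto(u,A(u))$ is a cycle of the pair $(\{g<b-\delta\},\{g<a-\delta\})$. Projecting back to $M$ shows that this cycle is not a boundary.

The sublevel sets of $g$ are compact, so this pair comes from a test whose two functions are constant near the closure of its band. The proof of Lemma 1 applies on $M\times E$. It gives a point $(u,z)$, with $a\le g(u,z)+\delta\le b$, at which a constant is $j$-critical for $g$ in a chart.

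Put $y=\rho(A(u)-z)$. Since $g$ is smooth in $u$, Lemma 2 shows $dA(u)^*y=0$. Apply (T4) to the shrinking bands, fixing the first variable. This gives tests for $f$ of index at most $j$, with supports approaching $z$ and gradients approaching $y$. Thus $y\in\partial_jf(z)$.

By Proposition 1, $\|y\|\le L$. Hence both $z-A(u)$ and $g(u,z)-f(A(u))$ are $O(1/\rho)$. Let $\rho\to\infty$ along a sequence for which $(u,y)$ converges. □

## 3. Testing with paraboloids

A general test has no symmetry. A *paraboloid*
$$Q(z)=c-\tfrac\rho2\|z-p\|^2,$$
with *height* $c$, *curvature* $\rho>0$ and *centre* $p$, is the sum of an invariant function and a linear one. This observation underlies the proof of (1) in [9]. Here we show that paraboloids detect subgradients of every index.

**Lemma 3 (Envelopes).** *Suppose the test $(\psi-\chi,\psi)$ has index at most $j$, and $\delta I\preceq\nabla^2\psi+\rho I\preceq LI$ everywhere, where $\delta,\rho>0$. Then there is a paraboloid $Q\le\psi$ of curvature $\rho$ for which $(Q-\chi,Q)$ has index at most $j$. Moreover, some point $z$ in the support of $\chi$ satisfies*
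$$f(z)<Q(z),\qquad\|\nabla Q(z)-\nabla\psi(z)\|^2\le2L(\psi(z)-f(z)). \tag{2}$$

*Proof.* The function $h=\psi+\frac\rho2\|\cdot\|^2$ is strongly convex, so its conjugate $h^*$ is finite, and $\psi$ is the maximum over $v\in E$ of the paraboloids
$$Q_v(z)=\langle v,z\rangle-h^*(v)-\tfrac\rho2\|z\|^2.$$
Consider the open sets
$$B=\{(v,z):f(z)<Q_v(z)\},\qquad A=\{(v,z):f(z)<Q_v(z)-\chi(z)\}.$$
They project onto $\{f<\psi\}$ and $\{f<\psi-\chi\}$ with convex fibres. Both projections are homotopy equivalences: a partition of unity gives a section, and the fibres contract linearly onto it.

Hence $B\setminus A$ has index at most $j$, and (T4) supplies $Q$. Take any $z$ in the band of $(Q-\chi,Q)$. The function $e=\psi-Q$ is nonnegative with Hessian at most $LI$, so $\|\nabla e\|^2\le2Le$. This gives (2). □

In the next result the bump is prescribed, and its support need not be small.

**Proposition 3 (Paraboloids).** *Suppose $\phi$ is $j$-critical at $x$, and $\rho$ is sufficiently large. Let $Q$ be the paraboloid of curvature $\rho$ with the same value and gradient as $\phi$ at $x$, and call its centre $p$ and its height $c$. For any bump $\chi$ with $\chi(x)>0$, there are tests $(Q_i-s_i\chi,Q_i)$ of index at most $j$, where $s_i\to0$ and the $Q_i$ are paraboloids satisfying*
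$$\rho_i\to\rho,\qquad p_i\to p,\qquad\limsup c_i\le c.$$

*Proof.* Take tests $(\psi_i-\chi_i,\psi_i)$ of index at most $j$ shrinking to $(x,\phi)$. Let $\kappa$ be a bump equal to one near $x$, supported where the $C^2$ convergence holds. Replacing $\psi_i$ by $\kappa\psi_i$ leaves the bands unchanged for large $i$. We can therefore assume $\|\nabla^2\psi_i\|\le\rho-1$ everywhere.

Apply Lemma 3 with $L=2\rho$, obtaining paraboloids $R_i$ and points $z_i\to x$. Since $\psi_i(z_i)-f(z_i)\to0$, the inequalities (2) and $R_i\le\psi_i$ show $R_i\to Q$. Put
$$\psi_i'=Q+\kappa(R_i-Q),\qquad\phi_i'=\psi_i'-\chi_i.$$
For large $i$ the test $(\phi_i',\psi_i')$ has index at most $j$. Both its functions are within $\delta_i$ of $Q$ in the global $C^2$ norm, for some positive $\delta_i\to0$.

Choose positive $s_i\to0$ with $\chi_i\le s_i\chi$. The four functions
$$\phi_i'-s_i\chi\ \le\ \psi_i'-s_i\chi\ \le\ \phi_i'\ \le\ \psi_i'$$
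exceed $f$ on open sets $U_1\subset U_2\subset U_3\subset U_4$. Suppose $H_q(U_3,U_1)$ and $H_q(U_4,U_2)$ both vanish for all $q\le j$. Then $H_q(U_3)\to H_q(U_4)$ is onto for $q\le j$. It is also injective for $q<j$, because $H_q(U_2)$ maps onto $H_q(U_3)$ and injects into $H_q(U_4)$. This contradicts the index of $(\phi_i',\psi_i')$.

Thus $(\theta_i-s_i\chi,\theta_i)$ has index at most $j$ for some $\theta_i\in\{\phi_i',\psi_i'\}$. Apply Lemma 3 again, with curvature $\rho_i=\rho+2\delta_i$ and $L=3\delta_i$, to obtain $Q_i$. Since $Q_i\le Q+\delta_i$, we have $c_i\le c+\delta_i$. The functions $\theta_i-f$ are uniformly bounded on the support of $\chi$. By (2), $\nabla Q_i-\nabla Q$ therefore tends to zero along a bounded sequence of points, and so $p_i\to p$. □

## 4. The homology of tilted sublevel sets

Let $E_0\subset E_1\subset E_2$ be the spaces of real diagonal, real symmetric and Hermitian $n\times n$ matrices, with the trace inner product. Thus
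$$\dim E_\beta=n+\beta\binom n2.$$
We identify $E_0$ with $\mathbf R^n$. The *orbit* of a point of $E_\beta$ is taken under conjugation by the permutation, orthogonal or unitary group respectively.

**Convention.** When $\beta=1$, the field $\mathbb K$ has characteristic two unless we say otherwise. For $\beta=0$ and $\beta=2$ it is arbitrary.

Let $\Delta$ be the cone of nonincreasing vectors. A permutation $w$ acts by $(wx)_{w(i)}=x_i$, and $\ell(w)$ denotes its number of inversions. Define a relatively open subset of $\Delta$ by
$$\Delta_w=\{x\in\Delta:\ x_i>x_{i+1}\text{ whenever }w(i)<w(i+1)\}.$$
Then $x\in\Delta_w$ exactly when $w$ is the longest permutation carrying $x$ to $wx$. Consequently the sets $w\Delta_w$ partition $\mathbf R^n$.

Suppose $\beta\ge1$. For $x\in\Delta$ and a complete real or complex flag $V=(V_1\subset\cdots\subset V_n)$, put
$$\pi(V,x)=x_nI+\sum_{i<n}(x_i-x_{i+1})\Pi_{V_i},$$
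where $\Pi$ denotes orthogonal projection. The map $\pi(\cdot,x)$ sends the flag manifold onto the orbit of $x$.

The *Schubert cell* of $w$ is the orbit, under invertible lower triangular matrices, of the flag with $V_i=\operatorname{span}(e^{w(1)},\dots,e^{w(i)})$. Its closure $\Sigma_w$ has dimension
$$d_w=\beta\left(\binom n2-\ell(w)\right).$$
We recall the classical facts about these cells [10]. They form a CW decomposition with zero boundary maps over $\mathbb K$, so $\Sigma_w$ has a fundamental class. The cells with $x\in\Delta_w$ map homeomorphically onto the cells of a similar decomposition of the orbit of $x$, and their classes form a basis of its homology. If $x\notin\Delta_w$, then $\pi(\Sigma_w,x)$ is a subcomplex of dimension less than $d_w$.

The next lemma is also classical [5, 10, 11]. We include a proof of the form we need.

**Lemma 4.** *Let $x,y\in\Delta$ and $\beta\ge1$. Every $V\in\Sigma_w$ satisfies $\langle y,\pi(V,x)\rangle\le\langle y,wx\rangle$. Let $N$ be the part of the orbit of $x$ where $\langle y,\cdot\rangle\le c$, and let*
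$$\mathcal W=\{w:\ x\in\Delta_w,\ \langle y,wx\rangle\le c\}.$$
*Then evaluation on the images of the classes $[\Sigma_w]$, for $w\in\mathcal W$, is an isomorphism $H^*(N)\to\mathbb K^{\mathcal W}$.*

*Proof.* List $w(1),\dots,w(i)$ as $a_1>\cdots>a_i$. For $V$ in the Schubert cell, $V_i$ meets $\operatorname{span}(e^{a_t},\dots,e^n)$ in dimension at least $t$. It therefore has an orthonormal basis whose $t$'th vector lies in that span. Hence $\langle y,\Pi_{V_i}\rangle\le\sum_{t\le i}y_{w(t)}$. Summing over $i$ and taking closures gives the inequality.

The listed classes thus lie in $N$. They are independent in the whole orbit, so evaluation is onto.

If $y$ has distinct entries, then $\langle y,\cdot\rangle$ is a Morse function on the orbit, and its critical points are the diagonal matrices. The Morse inequalities give $\dim H^*(N)\le|\mathcal W|$. In general, perturbing $y$ and raising $c$ expresses $N$ as a decreasing intersection of such sublevel sets, each containing the same diagonal matrices as $N$. Continuity of Čech cohomology gives the same bound. □

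**Theorem 1 (Tilted sets).** *Let $y\in\Delta$, and let $g\le g'$ be upper semicontinuous functions from $\Delta$ to $[-\infty,+\infty]$. For $\beta=0,1,2$, the set*
$$T_\beta=\{Z\in E_\beta:\ g(\lambda(Z))<\langle y,Z\rangle\le g'(\lambda(Z))\}$$
*satisfies*
$$\mathcal H_q(T_\beta)\cong\bigoplus_w\mathcal H_{q-\beta\ell(w)}(T_0\cap w\Delta_w). \tag{3}$$
*The groups on the right are taken in $\mathbf R^n$. When $g=-\infty$, these isomorphisms commute with the restriction maps obtained by decreasing $g'$.*

*Proof.* Suppose first $g=-\infty$. Then $T=T_\beta$ is closed, and so is each set
$$K_w=\{x\in\Delta:\langle y,wx\rangle\le g'(x)\}.$$
Write $\mathbb K_S$ for the constant sheaf on a set $S$, extended by zero. The map $\lambda:E_\beta\to\Delta$ is proper, so the stalks of $R\lambda_*\mathbb K_T$ compute the cohomology of the fibres of $T$. We construct an isomorphism
$$R\lambda_*\mathbb K_T\longrightarrow\bigoplus_w\mathbb K_{K_w\cap\Delta_w}[-d_w] \tag{4}$$
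in the derived category, where $d_w=0$ if $\beta=0$.

*The matrix case.* By Lemma 4, the closed set $S_w=\pi(\Sigma_w\times K_w)$ lies in $T$. Its fibres over $\Delta$ have dimension at most $d_w$. Restriction and truncation therefore give morphisms
$$R\lambda_*\mathbb K_T\to R\lambda_*\mathbb K_{S_w}\to(R^{d_w}\lambda_*\mathbb K_{S_w})[-d_w].$$
Pulling back to $\Sigma_w\times K_w$ and evaluating on $[\Sigma_w]$ maps the sheaf $R^{d_w}\lambda_*\mathbb K_{S_w}$ to $\mathbb K_{K_w}$. Outside $\Delta_w$ the fibres have smaller dimension, so the stalks of this sheaf vanish. The map thus factors through the subsheaf $\mathbb K_{K_w\cap\Delta_w}$. This defines (4), and on each stalk it is the isomorphism of Lemma 4.

*The vector case.* Let $W_w$ be the Young subgroup generated by the transpositions $(i,i+1)$ with $w(i)<w(i+1)$. The permutation $w$ is increasing on each block of $W_w$. Hence every $u\ne1$ in $W_w$ satisfies $\ell(wu)>\ell(w)$, and the rearrangement inequality gives $\langle y,wux\rangle\le\langle y,wx\rangle$ for $x\in\Delta$.

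The fibres of $\lambda$ are now finite, and a section of $\lambda_*\mathbb K_T$ is a locally constant function $\xi$ on the part of $T$ over an open set. Send it to the locally constant function
$$x\in K_w\longmapsto\sum_{u\in W_w}\operatorname{sgn}(u)\,\xi(wux).$$
If $x\notin\Delta_w$, a transposition in $W_w$ fixes $x$, and the terms cancel in pairs. We have therefore defined (4).

The fibre of $T$ over $x$ consists of the distinct points $wx$ with $x\in K_w\cap\Delta_w$. For $u\neq1$, the point $wux$ appears in this list as $w'x$, where $\ell(w')\ge\ell(wu)>\ell(w)$. The map on stalks is thus triangular with unit diagonal, and so is an isomorphism.

Taking compactly supported cohomology in (4) gives (3), since $\dim E_\beta-d_w=n+\beta\ell(w)$. Every step commutes with the restrictions obtained by decreasing $g'$.

For general $g$, the set $T_\beta$ is the difference of two closed sets of the kind just treated. By (T2), $\mathcal H_q(T_\beta)$ is isomorphic to the direct sum of the kernel of the restriction map in degree $q$ and its cokernel in degree $q+1$. That map splits over $w$, and (T2) identifies the summands. □

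The right side of (3) has the same summands for every $\beta$. Only their degrees change. In the next result, the reduced homology of the empty set is $\mathbb K$ in degree $-1$.

**Corollary 1 (Persistence).** *Let $f:\mathbf R^n\to[-\infty,+\infty]$ be upper semicontinuous and permutation-invariant, and let $Y\in E_\beta$. There are isomorphisms*
$$\bigoplus_q\tilde H_q\{Z\in E_\beta:f(\lambda(Z))-\langle Y,Z\rangle<t\}\ \cong\ \bigoplus_q\tilde H_q\{z\in\mathbf R^n:f(z)-\langle\lambda(Y),z\rangle<t\},$$
*commuting with the maps induced by increasing the real number $t$.*

*Proof.* By conjugation, assume $Y=\lambda(Y)$. The complements of the displayed sets are $T_\beta$ and $T_0$, with $g=-\infty$ and $g'=f-t$. Apply (T1) and Theorem 1. □

For example, a tilted double well on a line has an interval of levels at which the sublevel set has two components. Its lift to the traceless symmetric $2\times2$ matrices is a tilted Mexican hat, whose sublevel set is an annulus at exactly those levels.

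## 5. The main result

In this section $\beta\in\{1,2\}$, the function $f:\mathbf R^n\to\mathbf R$ is continuous and permutation-invariant, and $F=f\circ\lambda$ on $E_\beta$. When $\beta=2$, the set $O^X$ consists of unitary matrices. For a vector $x$, let $\mu(x)$ count the pairs $a<b$ with $x_a=x_b$.

**Proposition 4 (Commutativity).** *Every $Y\in\partial_\infty F(X)$ commutes with $X$.*

*Proof.* By Lemma 1, we can assume $Y=\nabla\phi(X)$, where $\phi$ is $j$-critical at $X$. Put $S=YX-XY$. The flow $h_t(Z)=e^{tS}Ze^{-tS}$ preserves $F$, and the derivative of $\phi$ along it at $X$ is $\|S\|^2$. Lemma 2 forces $S=0$. □

**Theorem 2 (Subgradients of every index).** *For every $X\in E_\beta$ and $j\ge0$,*
$$\partial_jF(X)\ \subset\ O^X.\operatorname{Diag}\partial_jf(\lambda(X))\ \subset\ \partial_{j+\beta\mu(\lambda(X))}F(X). \tag{5}$$
*In particular,*
$$\partial_\infty(f\circ\lambda)(X)=O^X.\operatorname{Diag}\partial_\infty f(\lambda(X)). \tag{6}$$

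*Proof.* We prove two claims about diagonal matrices $x$ and $y$.

(a) If a $j$-critical function for $F$ at $x$ has gradient $y$ there, then $y\in\partial_jf(x)$.

(b) If a $j$-critical function for $f$ at $x$ has gradient $y$ there, then $y\in\partial_{j+\beta\mu(x)}F(x)$.

These suffice. By Lemma 1 and Proposition 4, each point in the graph of $\partial_jF$ is a limit of conjugates of pairs as in (a), with $x\in\Delta$. Compactness of the group then gives the first inclusion. The second follows from (b), Lemma 1, invariance, and the upper semicontinuity of $\mu$.

We treat the two claims together. Fix $\rho$ large enough for Proposition 3, and so large that $p=x+y/\rho$ satisfies $p_a>p_b$ whenever $x_a>x_b$. After a permutation, both $p$ and $x$ lie in $\Delta$. Let $Q$ be the paraboloid on $E_\beta$ with centre $p$, curvature $\rho$ and $Q(x)=F(x)$.

Any nearest point to $p$ in the orbit of $x$ has a simultaneous ordered spectral decomposition with $p$, by the equality case of the trace inequality [14, Thm 2]. Since $p_a=p_b$ implies $x_a=x_b$, that point must be $x$. Hence $F>Q$ on the rest of the orbit.

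Fix a small $\epsilon>0$, and let $B$ be the open ball of radius $\epsilon$ about $x$. Averaging a bump over the group gives an invariant bump $\chi$, positive at $x$ and supported so close to the orbit that
$$F>Q\quad\text{on }(\operatorname{supp}\chi)\setminus B. \tag{7}$$

Apply Proposition 3 with this bump, on $E_\beta$ in case (a) and on $E_0$ in case (b). Since $F$ and $\chi$ are invariant, we can replace each centre $p_i$ by $\lambda(p_i)$ without changing the index. The new centres still converge to $p$.

Each pair $(Q_i-s_i\chi,Q_i)$ now defines a test on both spaces. The bands $T_\beta^i$ and $T_0^i$ have the form in Theorem 1, with tilt $\rho_ip_i$. Uniformly on the support of $\chi$ we have $Q_i\le Q+o(1)$, so (7) puts both bands inside $B$ for large $i$.

If $w\Delta_w$ meets $B$ and $\epsilon$ is small, every inversion of $w$ involves two equal coordinates of $x$. Thus $\ell(w)\le\mu(x)$ for each nonzero summand in (3), and we deduce
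$$\operatorname{ind}T_0^i\ \le\ \operatorname{ind}T_\beta^i\ \le\ \operatorname{ind}T_0^i+\beta\mu(x). \tag{8}$$

Finally, multiply $\chi$ by a bump $\kappa\le1$ that equals one on $B$ and is supported within $2\epsilon$ of $x$. Neither band changes. On the new support, the gradients of both test functions converge uniformly to $\nabla Q$, which is within $2\rho\epsilon$ of $y$. Since $\rho$ is fixed and $\epsilon$ is arbitrary, (8) proves both claims. □

*Note 1.* For $j=0$ no shift is needed, by (1). Section 7 shows that (1) fails for $\partial_j$, in a suitable dimension, for every finite $j\ge1$.

## 6. Multiplicity patterns

Without a tilt, the change of index has a bound independent of $n$. It comes from an exact formula involving the restrictions of $f$ to the possible patterns of multiplicities.

For $J\subset\{1,\dots,n-1\}$, let $\Delta(J)$ consist of the vectors $x\in\Delta$ for which $x_i=x_{i+1}$ exactly when $i\in J$. Write $\mu_J$ for the value of $\mu$ on this set. The matrices with eigenvalues in $\Delta(J)$ form a manifold of codimension $|J|+\beta\mu_J$ [19].

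**Theorem 3 (First homology).** *Let $f:\mathbf R^n\to\mathbf R$ be continuous and permutation-invariant, and fix $a<b$. Let $i_J\in[0,+\infty]$ be the first degree in which*
$$H_*(\Delta(J)\cap\{f<b\},\ \Delta(J)\cap\{f<a\})$$
*is nonzero. Then for $\beta=0,1,2$, the set $T_\beta=\{Z\in E_\beta:a\le f(\lambda(Z))<b\}$ satisfies*
$$\operatorname{ind}T_\beta=\min_J\,(i_J+|J|+\beta\mu_J). \tag{9}$$
*Consequently, if $T_0$ has finite index $j$, then*
$$j\le\operatorname{ind}T_\beta\le j+\beta\binom{j+1}2.$$

*Proof.* In $\mathbf R^n$, the set $S_J=T_0\cap\Delta(J)$ has index $i_J+|J|$. Put $S^D=\bigcup_{J\subset D}S_J$. If $w$ has descent set $D=\{i:w(i)>w(i+1)\}$, then $T_0\cap w\Delta_w=wS^D$. The shortest such permutation has length $\mu_D$. Theorem 1 with $y=0$ therefore gives
$$\operatorname{ind}T_\beta=\min_D\,(\operatorname{ind}S^D+\beta\mu_D).$$
By (T2), $\operatorname{ind}S^D\ge\min_{J\subset D}\operatorname{ind}S_J$. Since $\mu_J$ increases with $J$, the left side of (9) is at least the right.

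Conversely, suppose the right side is finite. Choose a minimizer $J$ that is minimal under inclusion, and put $q=\operatorname{ind}S_J$. Every proper subset $J'$ of $J$ has $\operatorname{ind}S_{J'}>q$, so $\mathcal H_{q-1}(S^J\setminus S_J)=0$. As $S_J$ is closed in $S^J$, the map $\mathcal H_q(S^J)\to\mathcal H_q(S_J)$ is onto. Hence $\operatorname{ind}S^J\le q$, proving (9).

A minimizer for $\beta=0$ has $|J|\le j$, and always $\mu_J\le\binom{|J|+1}2$. The final inequalities follow. □

The upper bound is attained. Take $n=j+1$, $f(x)=\min_ix_i-\max_ix_i$, $a=0$ and $b=1$. Then $T_\beta$ is the line of scalar matrices.

## 7. The $k$'th eigenvalue

We now return to the intermediate ranks. We allow $\beta=0$, when $\lambda_k$ is the $k$'th order statistic and rank means the size of the support. Define
$$\alpha(X)=1-k+|\{i:\lambda_i(X)\ge\lambda_k(X)\}|,\qquad d(r)=r+\beta\binom{r+1}2.$$
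Thus $d(r)$ is the codimension of the set where $r+1$ eigenvalues coincide. Recall from [14, §9] and [15] that $\partial^c\lambda_k(X)$ consists of the positive semidefinite matrices in $E_\beta$ of trace one whose range lies in the eigenspace of $\lambda_k(X)$.

**Lemma 5.** *Let $\phi$ be smooth, and suppose $Y=\nabla\phi(X)$ lies in $\partial^c\lambda_k(X)$ and has rank $\alpha(X)+r$, with $r\ge1$. Put $S=\{\lambda_{k-r}=\lambda_k\}$. If tests for $\lambda_k$ with bands $T_i$ shrink to $(X,\phi)$, then over any field*
$$\mathcal H_*(T_i)\cong\mathcal H_*(T_i\cap S)\quad\text{for large }i.$$

*Proof.* Let $\theta(t)=\max\{0,\min\{t,1\}\}$. On $G=E_\beta\setminus S$, define a continuous matrix function
$$\Theta(Z)=\theta\!\left(\frac{Z-\lambda_k(Z)I}{\lambda_{k-r}(Z)-\lambda_k(Z)}\right).$$
The deformation $h_t(Z)=Z+t\Theta(Z)$ stays in $G$ and preserves $\lambda_k$. By Lemma 2, it suffices to bound $\langle Y,\Theta(Z)\rangle$ below by a positive constant for $Z\in G$ near $X$.

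Suppose the eigenvalue $\lambda_k(X)$ first occurs in position $a$, and call its eigenspace $W$. Then $W\cap\ker Y$ has dimension $k-r-a$. The matrix $\Theta(Z)$ dominates a projection onto $k-r$ leading eigenvectors of $Z$. As $Z\to X$, the range of any limit $\Pi$ of these projections meets $W$ in dimension $k-r-a+1$. Hence $\langle Y,\Pi\rangle>0$, and compactness gives the bound. □

**Theorem 4 (Rank and index).** *For $\beta=0,1,2$ and $X\in E_\beta$,*
$$\partial_j\lambda_k(X)=\{Y\in\partial^c\lambda_k(X):\ \operatorname{rank}Y\le\alpha(X)+r_j\},$$
*where $r_j$ is the largest integer $r\ge0$ with $d(r)\le j$. In particular, $\partial_\infty\lambda_k=\partial^c\lambda_k$.*

*Proof.* Suppose $\phi$ is $j$-critical at $X$. Its gradient is a Clarke subgradient, by Proposition 1. If the rank is $\alpha(X)+r$ with $r\ge1$, then Lemma 5 and (T3) show $d(r)\le j$. The function $\alpha$ is upper semicontinuous and rank is lower semicontinuous, so Lemma 1 gives one inclusion.

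Conversely, let $Y\in\partial^c\lambda_k(X)$ have rank $m$, and put $r=\max\{0,m-\alpha(X)\}$. We show $Y\in\partial_{d(r)}\lambda_k(X)$. An arbitrarily small change in $X$ makes the range of $Y$ a full eigenspace, occupying positions $k-r,\dots,k-r+m-1$. As the graph is closed, we can assume this is already so.

Let $\Pi(Z)$ be the spectral projection for this cluster of eigenvalues. Near $X$ it is smooth, and so is
$$\phi(Z)=\frac{\langle\Pi(Z)Y\Pi(Z),Z\rangle}{\operatorname{tr}\Pi(Z)Y\Pi(Z)}.$$
This is an average of the eigenvalues in the cluster, so $\phi\le\lambda_{k-r}$ near $X$, with equality at $X$. Differentiating, and using $(X-\lambda_k(X)I)\Pi(X)=0$, gives $\nabla\phi(X)=Y$. If $r=0$, Proposition 1 completes the proof.

Suppose $r\ge1$. Extend $\phi$ smoothly from a neighbourhood of $X$, and take tests $(\phi,\phi+\chi_i)$ shrinking to $(X,\phi)$, with $\chi_i(X)>0$. Near $X$ we have $\phi\le\lambda_k$ on $S$. For large $i$, therefore, $N=T_i\cap S$ is a relatively open neighbourhood of $X$ in $S$. By Lemma 5, it remains to show $\mathcal H_{d(r)}(N)\ne0$.

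If $\beta\ge1$, the points of $N$ where $\lambda_k$ has multiplicity exactly $r+1$ form a nonempty relatively open manifold of codimension $d(r)$. This manifold is $\mathbb K$-orientable. For $\beta=1$ that follows from our convention. For $\beta=2$, its normal space consists of the traceless Hermitian operators on the eigenspace, so the normal bundle has connected structure group $U(r+1)$. The rest of $N$ lies in a semialgebraic set of codimension at least $d(r+1)\ge d(r)+2$. Now apply (T2) and (T3).

If $\beta=0$, choose $r$ of the $m$ coordinates in the cluster, and consider the polyhedral cone on which they are equal and maximal within the cluster. Its relative boundary $C$ contains $X$, lies in $S$ near $X$, has codimension $r$, and is homeomorphic to a Euclidean space. By (T2) and (T3), $\mathcal H_r(N)$ maps onto $\mathcal H_r(N\cap C)\ne0$. □

Take $k=n$, $X=0$ and $Y=I/n$. This subgradient first appears at index $n-1$ for vectors, and at index $n-1+\beta\binom n2$ for matrices. So the shift in (5) is attained, and taking $n=j+1$ justifies Note 1. The restriction on the field is also necessary.

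**Proposition 5 (Torsion).** *Let $n=3$ and $\beta=1$, and suppose the characteristic of $\mathbb K$ is not two. Then*
$$\partial_\infty\lambda_2(0)=\partial\lambda_2(0)=\{Y\succeq0:\ \operatorname{tr}Y=1,\ \operatorname{rank}Y\le2\},$$
*and formula (6) fails for the median.*

*Proof.* The second equality is [14, Cor. 9]. For the first, by Lemma 1 and Proposition 1, we need only exclude a $j$-critical function $\phi$ whose gradient is a Clarke subgradient of rank three. This can occur only at a scalar matrix $t_0I$. Lemma 5 applies there with $r=1$ and
$$S=\{tI-suu^T:\ t\in\mathbf R,\ s\ge0,\ \|u\|=1\}.$$

On $S$ we have $\lambda_2=t$. Restrict to $|t-t_0|<\eta$ and $s<\eta$, for a small $\eta>0$. For large $i$, this region contains $T_i\cap S$, and both $\phi_i$ and $\psi_i$ decrease strictly with $s$ on it. For fixed $t$, each of the sets $\{t<\phi_i\}$ and $\{t<\psi_i\}$ is therefore empty or homeomorphic to an open cone over $\mathbf{RP}^2$. Such a cone has
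$$H_c^q=\tilde H^{q-1}(\mathbf{RP}^2;\mathbb K)=0\quad\text{for all }q.$$
By (T2) and the Leray spectral sequence of the coordinate $t$, we obtain $\mathcal H_*(T_i\cap S)=0$. So $\phi$ is not $j$-critical.

On the other hand, the case $\beta=0$ of Theorem 4 holds over every field. It shows that the right side of (6) contains $I/3$. □

We finish with the promised bound on multipliers. It needs no transversality assumption.

**Corollary 2 (Multipliers of low rank).** *Let $A$ be a smooth map from a closed manifold to the real symmetric matrices. Suppose $a<b$ and*
$$H_j(\{\lambda_k\circ A<b\},\{\lambda_k\circ A<a\};\mathbf Z/2)\ne0.$$
*Then at some point $u$ with $a\le\lambda_k(A(u))\le b$, there is a positive semidefinite matrix $Y$ of trace one satisfying*
$$A(u)Y=\lambda_k(A(u))Y,\qquad dA(u)^*Y=0,\qquad\operatorname{rank}Y\le\alpha(A(u))+r,$$
*where $r$ is the largest nonnegative integer with $r(r+3)/2\le j$. For Hermitian families the same holds over any field, with $r(r+2)\le j$.*

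*Proof.* Combine Proposition 2 and Theorem 4. □

For the smallest eigenvalue of a real family, the rank $m$ thus satisfies $m(m+1)/2\le j+1$, however many parameters there are. For any $k$, the case $j=1$ shows that mountain passes admit multipliers obeying the same rank bound as minimizers.
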